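\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cO{\mathcal{O}}
\def\Err{\mathrm{Err}}
\def\UE{\mathrm{UE}}
\def\CB{\mathrm{CB}}
\def\TV{\mathrm{TV}}
\def\ii{\mathrm{i}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\dv{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{The Noiseless Limit of the Coupled Bootstrap in Infinitely Divisible
Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oliveira, Lei and Tibshirani proved that for Poisson data, the coupled bootstrap
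(CB) estimator of test error converges to Hudson's unbiased estimator as its
auxiliary noise is removed, whatever the algorithm being evaluated. Existing
results for other distributions require a weakly differentiable or analytic
algorithm. We determine the exact scope of the Poisson theorem among infinitely
divisible natural exponential families, under a regularity condition that the
standard families satisfy. First, for any algorithm obeying a moment bound, the
noiseless limit exists in $L^1$ if and only if the test error has an unbiased
estimator, and the two then agree. Second, this happens for every such algorithm
if and only if the mean function of the family is bounded at imaginary
arguments. Third, convergence is almost sure for every algorithm of polynomial
growth if and only if the characteristic exponent also satisfies a sector
condition. The Poisson theorem thus extends, with no smoothness assumption, to
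negative binomial, Poisson--gamma, gamma, inverse Gaussian, hyperbolic secant
and normal inverse Gaussian data. When the mean function is unbounded, its rate
of growth gives the critical H\"older exponent for the algorithm.
\end{abstract}

\section{Introduction}

This paper concerns unbiased estimation of test error when the data vector
$Y \in \R^n$ follows a natural exponential family,
\begin{equation}
\label{eq:model}
Y \sim P^\theta(dy) = e^{\ip{\theta}{y} - \kappa(\theta)} P^0(dy),
\quad \theta \in \Theta.
\end{equation}
Here $\Theta \subseteq \R^n$ is an open convex set containing 0, and the mean of
$Y$ is $\mu(\theta) = \nabla\kappa(\theta)$. The coordinates of $Y$ need not be
independent. Loss is measured by a Bregman divergence
$D_\phi(u,v) = \phi(u) - \phi(v) - \ip{\nabla\phi(v)}{u-v}$. We take $\phi$ to
be a Borel convex function whose domain contains all data vectors, real or
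synthetic, and which is differentiable and strictly convex on the interior $\cO$
of that domain. (Strict convexity is used only in our negative results.) An
\emph{algorithm} is a Borel map $g : \R^n \to \cO$, called \emph{bounded} if its
values lie in a compact subset of $\cO$. Its test error is
\[
\Err_\theta(g) = \E_\theta[D_\phi(\tilde Y, g(Y))],
\]
where $\tilde Y$ is an independent copy of $Y$.

The coupled bootstrap (CB) estimates test error by splitting off a random
fraction $p$ of the data, running $g$ on the rest, and averaging over $B$
splits. The main theorem of \citet[Theorem 1]{olt2022} says that for independent
Poisson coordinates, sending $B \to \infty$ and then $p \to 0$ yields an
unbiased estimator of $\Err_\theta(g)$, however irregular $g$ may be. The
corresponding statement for Gaussian data is false. Our aim is to find out for
which families, and which algorithms, it is true.

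\subsection{Unbiased estimation}

It is convenient to describe an algorithm through the two functions
\[
h(y) = \nabla\phi(g(y)), \qquad
a(y) = \phi(y) - \phi(g(y)) + \ip{h(y)}{g(y)},
\]
with $a = 0$ outside the domain of $\phi$. Then
$\Err_\theta(g) = \E_\theta[a(Y)] - \ip{\mu(\theta)}{\E_\theta[h(Y)]}$. An
unbiased estimator of test error is therefore a statistic
$\UE(g) = a(Y) - H(Y)$, where $H$ is integrable under each $P^\theta$ and
\begin{equation}
\label{eq:H}
\E_\theta[H(Y)] = \ip{\mu(\theta)}{\E_\theta[h(Y)]}
\quad \text{for all $\theta \in \Theta$}.
\end{equation}
By completeness there is at most one such statistic. Allowing randomization does
not affect existence, since we can condition on $Y$.

For Poisson data, the identity of \citet{hudson1978} gives
$H(y) = \sum_j y_j h_j(y - e_j)$, where $e_j$ is the $j$th standard basis
vector. For $Y \sim N(\theta, I_n)$, the identity of \citet{stein1981} gives
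$H(y) = \ip{y}{h(y)} - \dv h(y)$ when $h$ is weakly differentiable with
integrable derivatives.

\subsection{Summary of contributions}

The paper is organized as follows, with most proofs in the appendices.

\begin{itemize}
\item Section \ref{sec:cb} sets up the CB estimator for infinitely divisible
  families, states our standing conditions, and writes the estimator as a
  convolution.

\item Section \ref{sec:limit} contains three characterizations. The noiseless
  limit exists in $L^1$ exactly when some unbiased estimator exists (Theorem
  \ref{thm:one}). It exists for all algorithms exactly when
  $\xi \mapsto \mu(\ii\xi)$ is bounded (Theorem \ref{thm:all}). Almost sure
  convergence for all algorithms of polynomial growth is then equivalent to a
  sector condition (Theorem \ref{thm:as}). The theorem of \citet{olt2022} is a
  special case of Corollary \ref{cor:nonneg}.

\item Section \ref{sec:rates} finds the critical smoothness when $\mu(\ii\xi)$
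  is unbounded, shows that convergence is uniform in the algorithm only for
  compound Poisson families, and treats finite $B$.

\item Section \ref{sec:examples} classifies the standard families and computes
  the limit in several of them. Section \ref{sec:discussion} lists what remains
  open.
\end{itemize}

\subsection{Related work}

The CB estimator was introduced for Gaussian data by \citet{olt2024}, who showed
that its noiseless limit is Stein's estimator when $g$ is weakly differentiable.
\citet{liu2026} and \citet{chattopadhyay2026} reduce its Monte Carlo variance
using antithetic Gaussian noise. The Poisson version is due to \citet{olt2022},
who also proposed extending the method and its theory to other families by means
of data fission and thinning \citep{leiner2025, neufeld2024}. The estimator
studied here is that extension, up to a scaling convention, and we claim no
novelty for it.

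The closest later result that we know of is Proposition 2 of \citet{monroy2025}.
For squared loss in a natural exponential family, with a rescaled training
vector, it expresses the noiseless limit as a series in the derivatives of $g$.
It assumes that $g$ is analytic and that certain conditional moments converge.
Our results need no derivatives, and come with converses.

Unbiased risk formulas outside the Gaussian model have a longer history; see
\citet{hudson1978}, \citet{eldar2009}, \citet{raphan2011} and
\citet{deledalle2017}, as well as \citet{averkamp2006} for location models with
infinitely divisible noise. The unbiasedness of our formula \eqref{eq:jump} is
an instance of the identity of \citet{mecke1967}. We have not seen in this
literature a criterion for when every algorithm admits an unbiased estimator.

Our treatment of almost sure convergence borrows from ergodic theory. Lemma
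\ref{lem:max} is the square function argument of \citet{stein1970}, which
\citet{lemerdy2012} develop for general analytic semigroups. The role of the
sector condition parallels that of the bounded angular ratio for convolution
powers on $\Z$, whose sufficiency for almost everywhere convergence is due to
\citet{bellow1994} and whose necessity is due to \citet{losert2001}.

\section{Coupled bootstrap estimator}
\label{sec:cb}

This section defines the estimator and records the formula on which our analysis
rests. We use standard facts about L\'evy processes from \citet{sato1999}.

\subsection{Construction by thinning}

From now on $P^0$ is infinitely divisible, so that $Y = X_1$ for a L\'evy
process $(X_t)_{0 \le t \le 1}$. Let $\P_\theta$ be the law of the path tilted
by $e^{\ip{\theta}{X_1} - \kappa(\theta)}$. Under $\P_\theta$ the process is
again L\'evy, and $X_t$ has law
$P_t^\theta(dx) = e^{\ip{\theta}{x} - t\kappa(\theta)} P_t^0(dx)$. The
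conditional law of the path given $Y$ does not involve $\theta$. For
$0 < p < 1$, we can therefore simulate from the data the vectors
\[
Y^* = X_{1-p}, \qquad \omega = Y - Y^*, \qquad Y^\dagger = \frac{1-p}{p}\,\omega.
\]
The vectors $Y^*$ and $Y^\dagger$ are independent and have equal means. For
Poisson data, $\omega$ is binomial given $Y$, as in \citet{olt2022}. From $B$
conditionally independent draws we form
\[
\CB_p(g) = \frac1B \sum_{b=1}^B \Big( D_\phi(Y^{\dagger b}, g(Y^{*b})) +
\phi(Y^{*b}) - \phi(Y^{\dagger b}) \Big)
= \frac1B \sum_{b=1}^B \Big( a(Y^{*b}) - \ip{Y^{\dagger b}}{h(Y^{*b})} \Big).
\]
Its limit as $B \to \infty$ is
\begin{equation}
\label{eq:cbinf}
\CB_p^\infty(g) = A_p(Y) - (1-p) H_p(Y), \quad
A_p(Y) = \E[a(Y^*) \,|\, Y], \quad
H_p(Y) = \frac1p \E[\ip{\omega}{h(Y^*)} \,|\, Y].
\end{equation}

\subsection{Standing conditions}

Let $\Sigma$ and $\nu$ be the Gaussian covariance and L\'evy measure of $P^0$.
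The L\'evy--Khintchine formula
\begin{equation}
\label{eq:lk}
\kappa(z) = \ip{\mu(0)}{z} + \frac12 \ip{z}{\Sigma z} +
\int \big( e^{\ip{z}{x}} - 1 - \ip{z}{x} \big) \, \nu(dx)
\end{equation}
extends $\kappa$ and $\mu = \nabla\kappa$ holomorphically to
$\Theta + \ii\R^n$. (For complex vectors, $\ip{u}{v} = \sum_j u_j v_j$ without
conjugation.) For $\xi \in \R^n$, put
\[
\psi_\theta(\xi) = \kappa(\theta) - \kappa(\theta + \ii\xi), \qquad
m_\theta(\xi) = \mu(\theta + \ii\xi).
\]
With the convention $\widehat Q(\xi) = \int e^{\ii\ip{\xi}{x}} Q(dx)$, the law
$P_t^\theta$ has Fourier transform $e^{-t\psi_\theta}$, and
$\Re\psi_\theta \ge 0$. We call the family \emph{regular} if it is of at least
one of the following types.
\begin{enumerate}[(I)]
\item $X$ is a compound Poisson process, with no drift.
\item $X$ has paths of finite variation, and $P_t^0$ has a Lebesgue density for
  some $t < 1$.
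\item $\Re\psi_0(\xi) / \log\|\xi\| \to \infty$ as $\|\xi\| \to \infty$.
\end{enumerate}
Type III is the condition of \citet{hartman1942}. In types I and II we have
$\Sigma = 0$ and $\int \|x\| \, \nu(dx) < \infty$, and $X_t$ is the sum of its
jumps plus a drift $\gamma t$.

Some condition of this kind is needed. If $X_t$ is $t$ plus a Poisson process,
then $Y$ is an integer and $Y^*$ never is, so the CB estimator never evaluates
$g$ at a point that matters for test error.

We say that a Borel function $F$ \emph{has three moments} if for each $\theta$
there is a $p_0 > 0$ with
\begin{equation}
\label{eq:moments}
\sup_{0 \le p \le p_0} \E_\theta \|F(X_{1-p})\|^3 < \infty.
\end{equation}
Every function of polynomial growth qualifies. \emph{Unless stated otherwise, we
assume that the family is regular, that $\phi$ has three moments, and that every
algorithm considered is such that $a$ and $h$ have three moments.} This includes
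all bounded algorithms, and involves no continuity.

\subsection{A convolution formula}

Fix $\theta$ and drop it from the notation. Write $FQ$ for the measure with
density $F$ with respect to $Q$. When two vector-valued measures are convolved,
we take the inner product of their values. Let $K_p(dx) = x P_p(dx)/p$. Since
$\omega \sim P_p$ and $Y^* \sim P_{1-p}$ are independent and sum to $Y$,
\begin{equation}
\label{eq:conv}
A_p P_1 = P_p * (a P_{1-p}), \qquad
H_p P_1 = K_p * (h P_{1-p}), \qquad
\widehat K_p = m \, e^{-p\psi}.
\end{equation}
The last identity follows by differentiating $\widehat P_p = e^{-p\psi}$. The
total mass of $K_p$ can diverge as $p \to 0$. The next lemma, proved in Appendix
\ref{app:approx}, shows that we can still replace $P_{1-p}$ by $P_1$.

\begin{lemma}
\label{lem:approx}
If $F$ has three moments, then $\E[F(Y^*) \,|\, Y] \to F(Y)$ in
$L^1(\P_\theta)$ as $p \to 0$. Moreover,
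\[
\| H_p P_1 - K_p * (h P_1) \|_\TV \to 0.
\]
\end{lemma}

The noiseless limit is thus governed by the mean function $m$, acting as a
Fourier multiplier on $hP_1$.

\section{Noiseless limit}
\label{sec:limit}

We first consider one algorithm at a time, then all algorithms together, and
finally almost sure convergence.

\subsection{A given algorithm}

Our first theorem says that the CB estimator finds an unbiased estimator
whenever there is one to find. The proof is in Appendix \ref{app:one}.

\begin{theorem}
\label{thm:one}
For any algorithm $g$, the following are equivalent.
\begin{enumerate}[(a)]
\item $\Err_\theta(g)$ has an unbiased estimator $\UE(g)$.
\item As $p \to 0$, $\CB_p^\infty(g)$ converges in $L^1(\P_\theta)$ for every
  $\theta$.
\item For some sequence $p_k \to 0$, the variables $\CB_{p_k}^\infty(g)$ are
  eventually uniformly integrable under every $\P_\theta$.
\end{enumerate}
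When these hold, the limit in (b) is $\UE(g)$.
\end{theorem}

Part (c) shows what goes wrong otherwise. If there is no unbiased estimator,
then along any sequence $p_k \to 0$ the variance of $\CB_{p_k}^\infty(g)$ is
unbounded for some $\theta$.

For $Y \sim N(\theta, I_n)$, condition (a) holds exactly when the distributional
divergence of $h$ is a function that is integrable under every $P^\theta$; see
Appendix \ref{app:one}. This is weaker than the hypothesis of Stein's identity,
since the individual partial derivatives need not be functions.

\subsection{All algorithms}

Whether smoothness can be dispensed with altogether depends on a single property
of the family:
\begin{equation}
\tag{M}\label{eq:M}
\sup_{\xi \in \R^n} \|\mu(\ii\xi)\| < \infty.
\end{equation}
For $n=1$, the Poisson family has $\mu(\ii\xi) = e^{\ii\xi}$, while the Gaussian
family has $\mu(\ii\xi) = \ii\xi$. The following is proved in Appendix
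\ref{app:all}.

\begin{theorem}
\label{thm:all}
The following are equivalent.
\begin{enumerate}[(a)]
\item Condition \eqref{eq:M} holds.
\item For every algorithm $g$, $\CB_p^\infty(g)$ converges in each
  $L^1(\P_\theta)$ to an unbiased estimator of test error.
\item For every bounded continuous algorithm, the test error has an unbiased
  estimator.
\end{enumerate}
These always hold in types I and II. There $\UE(g) = a(Y) - H(Y)$, where
\begin{equation}
\label{eq:jump}
H P^0 = K * (h P^0), \qquad K(dx) = \gamma \, \delta_0(dx) + x \, \nu(dx).
\end{equation}
\end{theorem}

If $P^0$ has a Lebesgue density $f$, or if $X$ lives on $\Z^n$ and $P^0$ has
mass function $f$, then \eqref{eq:jump} reads
\begin{equation}
\label{eq:jump2}
H(y) = \ip{\gamma}{h(y)} + \frac{1}{f(y)} \int \ip{x}{h(y-x)} f(y-x) \, \nu(dx).
\end{equation}
Where Hudson's estimator deletes one count from the data, this one deletes one
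jump of $X$. The formula suggests that finite variation should be the dividing
line, but it is not. Section \ref{sec:examples} gives classical families of
infinite variation that satisfy \eqref{eq:M}.

\subsection{Almost sure convergence}

For each $p$, the variable $\CB_p^\infty(g)$ is defined only up to a null set.
We therefore say that it converges almost surely if it does so along every
sequence $p_k \to 0$. For discrete data this is ordinary convergence at each
point of the support. The laws $\P_\theta$ are equivalent, so the notion does
not depend on $\theta$. The relevant condition is now the sector condition
\begin{equation}
\tag{S}\label{eq:S}
\sup_{\xi \in \R^n} \frac{|\Im\psi_0(\xi)|}{1 + \Re\psi_0(\xi)} < \infty.
\end{equation}
We say that $g$ has polynomial growth if $a$ and $h$ do. Appendix \ref{app:as}
proves the next two results.

\begin{theorem}
\label{thm:as}
Let $\phi$ have polynomial growth.
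\begin{enumerate}[(a)]
\item Assume \eqref{eq:S}, and let $g$ have polynomial growth. If \eqref{eq:M}
  holds, or if $\UE(g)$ exists and has finite variance under $\P_0$, then
  $\CB_p^\infty(g) \to \UE(g)$ almost surely.
\item If \eqref{eq:S} fails, there are an algorithm $g$ taking at most two
  values and a sequence $p_k \to 0$ such that, with positive probability,
  $\CB_{p_k}^\infty(g)$ does not converge.
\end{enumerate}
Consequently, $\CB_p^\infty(g)$ converges almost surely to an unbiased estimator
for every $g$ of polynomial growth if and only if both \eqref{eq:M} and
\eqref{eq:S} hold.
\end{theorem}

For nonnegative data, the growth and moment conditions can be dropped.

\begin{corollary}
\label{cor:nonneg}
Suppose that the family is regular and $X$ takes values in $\R_+^n$. Then
\eqref{eq:M} holds. If \eqref{eq:S} also holds and $a,h$ are bounded on bounded
sets, then
\[
\CB_p^\infty(g) \to a(Y) - H(Y) \quad \text{almost surely},
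\]
with $H$ given by \eqref{eq:jump}. If $X$ takes values in $\Z_+^n$, then
regularity and \eqref{eq:S} are automatic, and the convergence holds for every
$g$ whatsoever.
\end{corollary}

Taking $\nu = \sum_j \delta_{e_j}$ turns \eqref{eq:jump2} into
$H(y) = \sum_j y_j h_j(y - e_j)$, and gives Theorem 1 of \citet{olt2022}.

\section{Smoothness and rates}
\label{sec:rates}

We now give quantitative complements to these results. Both propositions are
proved in Appendix \ref{app:rates}.

\subsection{Critical smoothness}

When \eqref{eq:M} fails, the growth of the mean function determines how much
smoothness is needed. Define
\[
s_* = \inf\Big\{ s \ge 0 : \sup_{\xi} \, (1 + \|\xi\|)^{-s} \|\mu(\ii\xi)\|
< \infty \Big\}.
\]
By \eqref{eq:lk}, we always have $\|\mu(\ii\xi)\| \le C(1 + \|\xi\|)$, so
$s_* \le 1$.

\begin{proposition}
\label{prop:holder}
Let $0 < s \le 1$. If $s > s_*$ or $s = 1$, then every bounded algorithm for
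which $h$ is $s$-H\"older satisfies the conditions of Theorem \ref{thm:one}. If
$s < s_*$, then some such algorithm does not.
\end{proposition}

\subsection{Uniformity in the algorithm}

A rate of convergence that holds for all algorithms at once is available only in
type I.

\begin{proposition}
\label{prop:uniform}
Fix $\theta$. In a family of type I, there is a constant $C_\theta$, not
depending on $g$, $\phi$ or $p$, such that
\[
\E_\theta |\CB_p^\infty(g) - \UE(g)| \le C_\theta \, p \,
\big( \E_\theta[ a(Y)^2 + \|h(Y)\|^2 ] \big)^{1/2}.
\]
In a family of type II or III, there is a finite set $V \subset \cO$ such that
$\CB_p^\infty(g)$ does not converge in $L^1(\P_\theta)$ uniformly over
algorithms with values in $V$.
\end{proposition}

\subsection{Finitely many bootstrap draws}

The limits in $B$ and $p$ can be taken together. Since
$\E_\theta\|\omega\|^2 = O(p)$ and $\omega$ is independent of $Y^*$,
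\[
\E_\theta \big[ (\CB_p(g) - \CB_p^\infty(g))^2 \big] \le \frac2B \Big(
\E_\theta[a(Y^*)^2] + \frac{1}{p^2} \E_\theta\|\omega\|^2 \,
\E_\theta\|h(Y^*)\|^2 \Big) = O\Big( \frac{1}{Bp} \Big),
\]
which is the order found by \citet{olt2022} for Poisson data. Hence whenever
$\UE(g)$ exists, $\CB_p(g) \to \UE(g)$ in $L^1$ as $p \to 0$ and
$Bp \to \infty$.

\section{Examples}
\label{sec:examples}

Let the coordinates of $Y$ be independent and of a common type. Then
$\psi_0(\xi)$ is a sum of univariate exponents, so $Y$ is of that type too, and
\eqref{eq:M} and \eqref{eq:S} can be checked one coordinate at a time. Table
\ref{tab:families} lists the results. Its last two columns follow by
substituting $\theta = \ii\xi$ in $\kappa'$ and $\kappa$. All four combinations
occur.

\begin{table}[htb]
\centering
\begin{tabular}{llclc}
\toprule
Family & $\kappa(\theta)$ & Type & \eqref{eq:M} & \eqref{eq:S} \\
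\midrule
Poisson & $r(e^\theta - 1)$ & I & yes & yes \\
Negative binomial & $-r\log(2 - e^\theta)$ & I & yes & yes \\
Poisson--gamma (Tweedie), $\alpha > 0$ & $r((1-\theta)^{-\alpha} - 1)$ & I & yes
  & yes \\
Gamma & $-r\log(1-\theta)$ & II & yes & yes \\
Inverse Gaussian & $r(1 - \sqrt{1-\theta})$ & II & yes & yes \\
Hyperbolic secant & $-r\log\cos\theta$ & III & yes & yes \\
Normal inverse Gaussian & $r(1 - \sqrt{1-\theta^2})$ & III & yes & yes \\
Shifted gamma & $\theta - r\log(1-\theta)$ & II & yes & no \\
Tempered Landau & $r(1-\theta)\log(1-\theta)$ & III & no, $s_* = 0$ & no \\
Tempered stable, $1 < \alpha < 2$ & $r((1-\theta)^\alpha - 1)$ & III &
  no, $s_* = \alpha - 1$ & yes \\
Gaussian & $r\theta^2/2$ & III & no, $s_* = 1$ & yes \\
\bottomrule
\end{tabular}
\caption{Classification of univariate families, where $r > 0$ is known.}
\label{tab:families}
\end{table}

\paragraph{Gamma and negative binomial data.}

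For the gamma family $\nu(dx) = r x^{-1} e^{-x} dx$ on $x > 0$, and for the
negative binomial family $\nu(\{k\}) = r 2^{-k}/k$ for $k \ge 1$. Formula
\eqref{eq:jump2} gives, respectively,
\begin{align*}
H(y) &= r \sum_{j=1}^n \int_0^{y_j} h_j(y - x e_j)
\Big( 1 - \frac{x}{y_j} \Big)^{r-1} dx, \\
H(y) &= r \sum_{j=1}^n \sum_{k=1}^{y_j} h_j(y - k e_j)
\binom{y_j - k + r - 1}{y_j - k} \Big/ \binom{y_j + r - 1}{y_j}.
\end{align*}
For exponential and gamma data, \citet{olt2022} and \citet{monroy2025} divide
both $Y^*$ and $Y^\dagger$ by $1-p$. For algorithms of polynomial growth this
does not change the $L^1$ limit; see Appendix \ref{app:all}.

\paragraph{Hyperbolic secant data.}

For $r = 1$, the base density is $1/(2\cosh(\pi y/2))$ and the L\'evy density is
$1/(2x\sinh(\pi x/2))$. The latter is of order $x^{-2}$ near 0, so the paths
have infinite variation. Nevertheless $\mu(\ii\xi) = \ii\tanh\xi$ is bounded. It
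is the Fourier transform of the principal value kernel $1/(2\sinh(\pi x/2))$, so
Lemma \ref{lem:fourier} below identifies the limit as the singular integral
\[
H(y) = \sum_{j=1}^n \mathrm{p.v.} \int h_j(y - x e_j) \,
\frac{\cosh(\pi y_j/2)}{\cosh(\pi(y_j - x)/2)} \,
\frac{dx}{2\sinh(\pi x/2)}.
\]
Cancellation between positive and negative jumps is essential here. The tempered
Landau family has L\'evy density $r x^{-2} e^{-x}$ on $x > 0$, which is of the
same order but one-sided. In that family, some bounded continuous algorithm has
no unbiased estimator of test error.

\paragraph{Convergence in mean only.}

The shifted gamma family violates \eqref{eq:S} because of its drift, but the
same can happen without drift. Take $\gamma = 0$ and
$\nu(dx) = x^{-2} \log^{-2}(1/x) \, dx$ on $(0, 1/2)$. This is of type II,
because an infinite absolutely continuous L\'evy measure produces densities
\citep[Theorem 27.7]{sato1999}. Splitting the integrals at $x = 1/\xi$ gives
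$\Re\psi_0(\xi) = O(\xi/\log^2\xi)$ and $|\Im\psi_0(\xi)| \ge c\,\xi/\log\xi$ as
$\xi \to \infty$. So the noiseless limit exists in $L^1$ for every algorithm,
but almost sure convergence fails for some algorithm with at most two values.

\section{Discussion}
\label{sec:discussion}

The Poisson noiseless limit needs no smoothness because the Poisson mean
function is bounded at imaginary arguments. Many continuous families share this
property. When it fails, the fault does not lie with the coupled bootstrap: by
Theorem \ref{thm:one}, if its $L^1$ limit does not exist, then no method is
unbiased.

Our classification covers regular families only. It leaves out singular
continuous laws, and vectors that mix coordinates of different types. Binomial
and multinomial laws are also outside its scope, as they cannot be thinned by an
arbitrarily small fraction. Finally, we do not know whether the finite variance
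assumption in Theorem \ref{thm:as}(a) can be removed when \eqref{eq:M} fails.
Our argument would require a version of Lemma \ref{lem:max} for $L^1$.

\appendix

\section{Proof of Lemma \ref{lem:approx}}
\label{app:approx}

We first check that our conditions are unaffected by tilting. Types I and II are
preserved because the laws $\P_\theta$ are equivalent. Formula \eqref{eq:lk}
gives
\begin{align*}
\Re\psi_\theta(\xi) &= \frac12 \ip{\xi}{\Sigma\xi} +
\int (1 - \cos\ip{\xi}{x}) \, e^{\ip{\theta}{x}} \, \nu(dx), \\
m_\theta(\xi) - m_0(\xi) &= \Sigma\theta +
\int x \, e^{\ii\ip{\xi}{x}} \big( e^{\ip{\theta}{x}} - 1 \big) \, \nu(dx).
\end{align*}
Splitting the first integral at $\|x\| = 1$ shows that $1 + \Re\psi_\theta$ and
$1 + \Re\psi_0$ are within constant factors of each other. So type III is
preserved. The second integral converges absolutely, uniformly in $\xi$, so
\begin{equation}
\label{eq:tilt}
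\sup_\xi \|m_\theta(\xi) - m_0(\xi)\| < \infty.
\end{equation}

Now fix $\theta$. In types I and II, the finite vector measure
$K(dx) = \gamma\,\delta_0(dx) + x e^{\ip{\theta}{x}} \nu(dx)$ has Fourier
transform $m$. By \eqref{eq:conv},
\begin{equation}
\label{eq:K}
K_p = K * P_p \quad \text{in types I and II}.
\end{equation}
We write $f_t$ for the Lebesgue density of $P_t$, when there is one.

\begin{lemma}
\label{lem:cont}
The following hold as $p \to 0$.
\begin{enumerate}[(a)]
\item $\|P_p * (FP_1) - FP_1\|_\TV \to 0$ for every $F \in L^1(P_1)$.
\item $\|P_{1-p} - P_1\|_\TV \to 0$.
\item In type III, $f_t$ is a Schwartz function for $t \in [1/2, 1]$, and
  $\sup_y (1 + \|y\|)^N |f_{1-p}(y) - f_1(y)| = O(p)$ for every $N$. In
  particular, $\|P_{1-p} - P_1\|_\TV = O(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with (c). By \eqref{eq:lk}, each derivative of $\psi$ of order two or
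more is bounded. So $\psi$ and all its derivatives have polynomial growth. In
type III, $e^{-\Re\psi/2}$ decays faster than any power of $\|\xi\|$. Hence
$e^{-t\psi}$ and its $t$-derivative $-\psi e^{-t\psi}$ are bounded in the
Schwartz space over $t \in [1/2, 1]$. Fourier inversion gives (c).

In type I, $\|P_p - \delta_0\|_\TV \le 2\P(\omega \ne 0) \to 0$. This gives (a),
and also (b) because $P_1 = P_p * P_{1-p}$. In types II and III, $P_t$ has a
density for some $t < 1$, and hence so does $P_1$. Since $P_p \to \delta_0$
weakly and translation is continuous on $L^1(\R^n)$, we have $P_p * G \to G$ in
$L^1$ for all $G \in L^1(\R^n)$. This gives (a). It also gives (b), because
$\|P_1 - P_{1-p}\|_\TV \le \|P_p * f_t - f_t\|_{L^1}$ for $p \le 1-t$.
\end{proof}

We can now prove Lemma \ref{lem:approx}. If $F$ has three moments, then for
small $p$, H\"older's inequality gives
\begin{equation}
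\label{eq:holder}
\|FP_{1-p} - FP_1\|_\TV \le
\Big( \int \|F\|^3 \, d(P_{1-p} + P_1) \Big)^{1/3} \|P_{1-p} - P_1\|_\TV^{2/3}
\le C \|P_{1-p} - P_1\|_\TV^{2/3}.
\end{equation}
With Lemma \ref{lem:cont}(a) and (b), this shows that
$P_p * (FP_{1-p}) \to FP_1$ in total variation, which is the first claim. For
the second, \eqref{eq:conv} and \eqref{eq:holder} give
\[
\|H_p P_1 - K_p * (hP_1)\|_\TV \le C \|K_p\|_\TV \|P_{1-p} - P_1\|_\TV^{2/3}.
\]
In types I and II, $\|K_p\|_\TV$ is bounded by \eqref{eq:K}, so the right side
tends to 0. In type III, $\|K_p\|_\TV = \E\|\omega\|/p = O(p^{-1/2})$, so by
Lemma \ref{lem:cont}(c) the right side is $O(p^{1/6})$. \qed

\section{Proof of Theorem \ref{thm:one}}
\label{app:one}

We first express unbiasedness in terms of Fourier transforms.

\begin{lemma}
\label{lem:fourier}
Let $H$ and $h$ be integrable under every $P^\theta$ and satisfy \eqref{eq:H}.
Then for every $\theta$,
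\[
\widehat{HP^\theta} = \ip{m_\theta}{\widehat{hP^\theta}}.
\]
\end{lemma}

\begin{proof}
The functions $z \mapsto \int e^{\ip{z}{y}} H \, dP^0$ and
$z \mapsto \ip{\mu(z)}{\int e^{\ip{z}{y}} h \, dP^0}$ are holomorphic on the
connected set $\Theta + \ii\R^n$. They agree on $\Theta$ by \eqref{eq:H}, and
therefore everywhere. Set $z = \theta + \ii\xi$ and multiply by
$e^{-\kappa(\theta)}$.
\end{proof}

Suppose (a) holds, and write $\UE(g) = a(Y) - H(Y)$. Fix $\theta$. By Lemma
\ref{lem:fourier} and \eqref{eq:conv}, the two sides of
\begin{equation}
\label{eq:intertwine}
K_p * (hP_1) = P_p * (HP_1)
\end{equation}
have the same Fourier transform, so they are equal. The right side tends to
$HP_1$ by Lemma \ref{lem:cont}(a). Lemma \ref{lem:approx} then gives
$H_p \to H$ and $A_p \to a$ in $L^1(P_1)$. By \eqref{eq:cbinf}, statement (b)
holds with limit $\UE(g)$.

Clearly (b) implies (c). Suppose (c) holds. By the Dunford--Pettis theorem, we
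may pass to a subsequence along which $\CB_{p_k}^\infty(g)$ converges weakly in
$L^1(P^0)$ to some $U$. For any given $\theta$, a further subsequence converges
weakly in $L^1(P^\theta)$. Its limit is again $U$, as we see by testing against
bounded functions of compact support, on which $dP^\theta/dP^0$ is bounded. So
$U \in L^1(P^\theta)$, and along this subsequence
\[
\E_\theta[U(Y)] = \lim_k \Big( \E_\theta[a(X_{1-p_k})] -
(1-p_k) \ip{\mu(\theta)}{\E_\theta[h(X_{1-p_k})]} \Big) = \Err_\theta(g),
\]
by Lemma \ref{lem:approx}. This proves (a). \qed

\paragraph{The Gaussian case.}

Let $f^\theta$ be the $N(\theta, I_n)$ density. If $H$ satisfies \eqref{eq:H},
then Lemma \ref{lem:fourier} with $m_0(\xi) = \ii\xi$ says that
$Hf^0 = -\dv(hf^0)$ as distributions. Thus $\dv h = \ip{y}{h} - H$, which is a
function integrable under every $P^\theta$. Conversely, suppose $\dv h$ is such
a function. Then $hf^\theta$ and
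$\dv(hf^\theta) = (\dv h - \ip{y - \theta}{h}) f^\theta$ are both Lebesgue
integrable, so the latter has integral zero. This is \eqref{eq:H} for
$H = \ip{y}{h} - \dv h$.

\section{Proof of Theorem \ref{thm:all}}
\label{app:all}

Statement (b) plainly implies (c). To show that (a) implies (b), it is enough to
prove that $K_p * (hP_1)$ converges in total variation for every $\theta$.
Indeed, Lemma \ref{lem:approx} then shows that $H_p$ is Cauchy in $L^1(P_1)$,
and Theorem \ref{thm:one} shows that the resulting limit of $\CB_p^\infty(g)$ is
unbiased.

\subsection{Sufficiency in types I and II}

Condition \eqref{eq:M} holds because $m$ is the Fourier transform of the finite
measure $K$. By \eqref{eq:K} and Lemma \ref{lem:cont}(a),
\[
K_p * (hP_1) = K * \big( P_p * (hP_1) \big) \to K * (hP_1)
\]
in total variation. At $\theta = 0$, this also proves \eqref{eq:jump}.

We note here why rescaling is harmless in type II, for algorithms of polynomial
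growth. Let $R_p$ be the law of $Y^*/(1-p)$. Dilation is continuous on
$L^1(\R^n)$, so Lemma \ref{lem:cont}(b) gives $R_p \to P_1$ in total variation.
As in \eqref{eq:holder}, $FR_p \to FP_1$ for $F$ of polynomial growth. Dilating
back, $F(\cdot/(1-p)) P_{1-p} \to FP_1$. Since $\|K_p\|_\TV$ is bounded, the
convolutions in \eqref{eq:conv} keep their limits when $a$ and $h$ are evaluated
at the rescaled argument.

\subsection{Sufficiency in type III}

Here $\|K_p\|_\TV$ may diverge, so we work in $L^2$ and return to $L^1$ by
varying $\theta$.

\begin{lemma}
\label{lem:l2}
In type III, suppose that $\ip{m_\theta}{\widehat{hf_1^\theta}} \in L^2(\R^n)$
for every $\theta$. Then for every $\theta$, the function
$G_p^\theta = K_p^\theta * (hf_1^\theta)$ converges in $L^1(\R^n)$ as $p \to 0$.
\end{lemma}

\begin{proof}
The Fourier transform of $G_p^\theta$ is
$e^{-p\psi_\theta} \ip{m_\theta}{\widehat{hf_1^\theta}}$, and
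$|e^{-p\psi_\theta}| \le 1$. By dominated convergence and Plancherel's theorem,
$G_p^\theta$ converges in $L^2$ for every $\theta$. Exponential tilting commutes
with convolution, so
\[
G_p^{\theta+\eta}(y) =
e^{\ip{\eta}{y} - (1+p)(\kappa(\theta+\eta) - \kappa(\theta))} \, G_p^\theta(y).
\]
Choose $\epsilon > 0$ such that $\theta + \eta \in \Theta$ for all
$\eta \in \{-\epsilon, \epsilon\}^n$. Using one such $\eta$ on each orthant, we
find that $e^{\epsilon\|y\|_1} G_p^\theta(y)$ converges in $L^2$. As
$e^{-\epsilon\|y\|_1} \in L^2$, the Cauchy--Schwarz inequality gives convergence
of $G_p^\theta$ in $L^1$.
\end{proof}

Under \eqref{eq:M}, each $m_\theta$ is bounded by \eqref{eq:tilt}. Also
$\int \|hf_1^\theta\|^2 \le \|f_1^\theta\|_\infty \E_\theta\|h(Y)\|^2 < \infty$
by Lemma \ref{lem:cont}(c). So Lemma \ref{lem:l2} applies.

\subsection{Necessity}
\label{app:necessity}

Assume (c), and fix $x_0 \in \cO$ and a coordinate $j$. The map $\nabla\phi$ is
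continuous and injective on $\cO$. By invariance of domain, it is a
homeomorphism onto an open set. Hence for any bounded continuous
$F : \R^n \to \R$ and small enough $\epsilon > 0$, the function
$h = \nabla\phi(x_0) + \epsilon F e_j$ arises from a bounded continuous
algorithm. Let $H$ solve \eqref{eq:H} for this $h$, and put
$TF(y) = (H(y) - \ip{\nabla\phi(x_0)}{y})/\epsilon$. Then $TF$ solves
\eqref{eq:H} for $Fe_j$, so Lemma \ref{lem:fourier} gives
\begin{equation}
\label{eq:T}
\widehat{(TF)P^0}(\xi) = \mu_j(\ii\xi) \, \widehat{FP^0}(\xi),
\quad \xi \in \R^n.
\end{equation}
This identity determines $TF \in L^1(P^0)$ and shows that $T$ is linear. Extend
$T$ linearly to complex $F$. For fixed $\xi$, the left side of \eqref{eq:T} is
continuous in $TF \in L^1(P^0)$, and the right side is continuous in $F$ for the
supremum norm. So $T$ has a closed graph, and therefore
$\|TF\|_{L^1(P^0)} \le C\|F\|_\infty$. Taking $F(y) = e^{-\ii\ip{\xi}{y}}$ in
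\eqref{eq:T} gives $|\mu_j(\ii\xi)| \le C$ for all $\xi$, which is \eqref{eq:M}.
\qed

\section{Proofs of Theorem \ref{thm:as} and Corollary \ref{cor:nonneg}}
\label{app:as}

We work at $\theta = 0$. The last assertion of the theorem follows from parts
(a) and (b) together with Theorem \ref{thm:all}, so it remains to prove those
two parts.

\subsection{A maximal inequality}

We use the Hopf--Dunford--Schwartz maximal ergodic theorem \citep[Section
VIII.7]{dunford1958}. It states that if $(T_s)_{s \ge 0}$ is a strongly
continuous semigroup on $L^1$ that contracts both the $L^1$ and $L^\infty$
norms, then
$\| \sup_{t > 0} |t^{-1} \int_0^t T_s G \, ds| \|_{L^2} \le C\|G\|_{L^2}$.

\begin{lemma}
\label{lem:max}
Assume \eqref{eq:S}. If $G \in L^2(\R^n)$ and $t_k \to t$ in $[0,1]$, then
$P_{t_k} * G \to P_t * G$ Lebesgue almost everywhere.
\end{lemma}

\begin{proof}
Extend the convolution semigroup to all $s \ge 0$, and let
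$u_s = e^{-s} P_s * G$. Then $\widehat u_s = e^{-s\zeta} \widehat G$ with
$\zeta = 1 + \psi$, and \eqref{eq:S} gives $|\zeta| \le C\Re\zeta$. So
$s \mapsto u_s$ is continuously differentiable in $L^2$ for $s > 0$, with
$s\,\partial_s u_s$ bounded in $L^2$. For $\tau > 0$, integration by parts gives
\[
u_\tau = \frac1\tau \int_0^\tau u_s \, ds +
\frac1\tau \int_0^\tau s \, \partial_s u_s \, ds.
\]
The supremum over $\tau$ of the first term is controlled by the maximal ergodic
theorem. By the Cauchy--Schwarz inequality, the second term is at most
$S = (\int_0^\infty s |\partial_s u_s|^2 \, ds)^{1/2}$ in absolute value.
Plancherel's theorem gives
\[
\|S\|_{L^2}^2 = \frac{1}{(2\pi)^n} \int |\widehat G|^2
\frac{|\zeta|^2}{4(\Re\zeta)^2} \, d\xi \le C\|G\|_{L^2}^2.
\]
Hence $\| \sup_k |P_{t_k} * G| \|_{L^2} \le C\|G\|_{L^2}$. If $G'$ is continuous
with compact support, then $P_{t_k} * G' \to P_t * G'$ everywhere, because
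$P_{t_k} \to P_t$ weakly. Thus $\limsup_k |P_{t_k} * G - P_t * G|$ has $L^2$
norm at most $C\|G - G'\|_{L^2}$, which can be made arbitrarily small.
\end{proof}

\subsection{Proof of part (a)}

Fix a sequence $p_k \to 0$.

\paragraph{Type III.}

We have $af_1 \in L^2$, since $f_1$ is a Schwartz function. We also have
$Hf_1 \in L^2$. Under \eqref{eq:M} this follows from Lemma \ref{lem:fourier},
and under the finite variance assumption it follows because $f_1$ is bounded. By
\eqref{eq:conv} and \eqref{eq:intertwine},
\begin{align*}
A_p f_1 &= P_p * (af_1) + P_p * \big( a (f_{1-p} - f_1) \big), \\
H_p f_1 &= P_p * (Hf_1) + K_p * \big( h (f_{1-p} - f_1) \big).
\end{align*}
By Lemma \ref{lem:cont}(c) and the bound $\|K_p\|_\TV = O(p^{-1/2})$, the last
terms are uniformly $O(p)$ and $O(p^{1/2})$. By Lemma \ref{lem:max}, the first
terms converge almost everywhere along $p_k$, to $af_1$ and $Hf_1$. Since
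$f_1(Y) > 0$ almost surely, the claim follows.

\paragraph{Reduction in types I and II.}

For a finite nonnegative measure $L$ and a real function $F$ of polynomial
growth, define
\[
Q_p^F = L * P_p * (FP_{1-p}).
\]
By \eqref{eq:conv} and \eqref{eq:K}, $A_p P_1$ and $H_p P_1$ are finite linear
combinations of such measures, where $L$ is $\delta_0$ or the positive or
negative part of a component of $K$. At $p = 0$, the same combinations equal
$aP_1$ and $HP_1$. It is therefore enough to show that, with respect to some
dominating measure, the density of $Q_{p_k}^F$ converges almost everywhere to
that of $Q_0^F$.

\paragraph{Type I.}

Let $\lambda = \nu(\R^n)$. Expanding
$P_t = e^{-t\lambda} \sum_j t^j \nu^{*j}/j!$ gives
\[
Q_p^F = e^{-\lambda} \sum_{j, l \ge 0} p^j (1-p)^l \, \rho_{jl}, \qquad
\rho_{jl} = \frac{L * \nu^{*j} * (F\nu^{*l})}{j! \, l!}.
\]
Since $\E|F(Y)| < \infty$, the measure $P_1 + \sum_{j,l} |\rho_{jl}|$ is finite.
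The densities of the $\rho_{jl}$ with respect to it are absolutely summable
almost everywhere. Dominated convergence for series gives the claim.

\paragraph{Type II.}

Here the densities need not be square integrable, so we use truncation and
positivity. Let $q_p^F$ be the Lebesgue density of $Q_p^F$. Choose $t < 1$ such
that $f_t$ exists, and discard the terms with $p_k > 1-t$. For each $N$,
\[
f_{1-p_k} \ge P_{1-t-p_k} * \min\{f_t, N\},
\]
and $\min\{f_t, N\} \in L^2$. Applying Lemma \ref{lem:max} and then letting
$N \to \infty$ gives $\liminf_k f_{1-p_k} \ge f_1$ almost everywhere.

Suppose next that $F \ge 0$, and set
\[
G_N = \min\Big\{ N, \; L * \Big( F \inf_{k \ge N} f_{1-p_k} \Big) \Big\}.
\]
This function is bounded and integrable, so it lies in $L^2$. For $k \ge N$ we
have $q_{p_k}^F \ge P_{p_k} * G_N$, and the right side tends to $G_N$ almost
everywhere by Lemma \ref{lem:max}. Monotone convergence in $N$ now gives
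\begin{equation}
\label{eq:liminf}
\liminf_k q_{p_k}^F \ge L * (Ff_1) = q_0^F
\quad \text{almost everywhere, whenever $F \ge 0$}.
\end{equation}

For general $F$, choose a polynomial $W \ge |F|$, of degree $d$. The Fourier
transform of $Q_p^W$ is
\[
\widehat L \; e^{-p\psi} \; W(-\ii\nabla) \, e^{-(1-p)\psi}.
\]
After the derivatives are taken, the exponentials combine to $e^{-\psi}$. So for
each $\xi$ this is a polynomial in $p$ of degree at most $d$. Fix distinct nodes
$t_0, \dots, t_d \in [0, 1-t]$, with Lagrange polynomials
$\ell_0, \dots, \ell_d$. Uniqueness of Fourier transforms gives
$q_p^W = \sum_j \ell_j(p) \, q_{t_j}^W$ almost everywhere, for each $p$. It
follows that $q_{p_k}^W \to q_0^W$ almost everywhere. Applying \eqref{eq:liminf}
to $W + F$ and to $W - F$ now yields $q_{p_k}^F \to q_0^F$ almost everywhere.
\qed

\subsection{Proof of part (b)}

The next lemma reduces the problem to conditional probabilities of sets.

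\begin{lemma}
\label{lem:span}
There are $x_0, \dots, x_J \in \cO$ and $c_0, \dots, c_J \in \R$ with the
following property. For a Borel set $E$, let $g_j$ equal $x_j$ on $E$ and $x_0$
elsewhere. Then for all $p$,
\[
\P(Y^* \in E \,|\, Y) = \sum_{j=0}^J c_j \, \CB_p^\infty(g_j).
\]
\end{lemma}

\begin{proof}
Let $\tau_x(y) = \phi(x) + \ip{\nabla\phi(x)}{y - x}$ be the tangent plane at
$x$, so that a CB summand equals $\phi(Y^*) - \tau_{g(Y^*)}(Y^\dagger)$. Fix any
$x_0 \in \cO$. The summand for $g_j$ minus the summand for $g_0$ is
$1_E(Y^*) \, (\tau_{x_0} - \tau_{x_j})(Y^\dagger)$. It thus suffices to show
that the constant 1 lies in the span of the affine functions
$\tau_{x_0} - \tau_x$, $x \in \cO$.

If not, some linear functional on the affine functions vanishes on this span and
takes the value 1 at the constant 1. Such a functional is evaluation at a point
$y_0 \in \R^n$. So $\tau_x(y_0)$ does not depend on $x$. Take $x \in \cO$ with
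$x \ne y_0$, and let $v(s) = \phi(x + s(y_0 - x))$. For small $s > 0$, strict
convexity gives
\[
\tau_{x + s(y_0 - x)}(y_0) = v(s) + (1-s) v'(s) > v(0) + v'(0) = \tau_x(y_0),
\]
a contradiction.
\end{proof}

Suppose \eqref{eq:S} fails. Then $\psi$ is unbounded, so the family is not of
type I, and $Y$ has a density. Put $\beta(\xi) = -\Im\psi(\xi)$, which is an odd
function. There is a sequence of frequencies $\xi$ along which
\begin{equation}
\label{eq:freq}
\beta(\xi) \to \infty, \qquad \Re\psi(\xi)/\beta(\xi) \to 0, \qquad
\|\xi\| \to \infty.
\end{equation}
We will show that at these frequencies, thinning acts on the phase
$\ip{\xi}{Y}$ almost as a deterministic rotation.

Fix an integer $N \ge 8$. Partition $\R/2\pi\Z$ into arcs $I_1, \dots, I_N$ of
length $2\pi/N$, with $I_j$ centered at $2\pi j/N$. Set
\[
p_j = \frac{2\pi j}{N\beta(\xi)}, \qquad \omega_j = X_1 - X_{1-p_j}, \qquad
E_N = \big\{ y : \operatorname{dist}(\ip{\xi}{y}, 2\pi\Z) \le 2\pi/N \big\}.
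\]
Since $\E \, e^{\ii(\ip{\xi}{\omega_j} - 2\pi j/N)} = e^{-p_j\Re\psi(\xi)}$,
Markov's inequality gives
\[
\P(\ip{\xi}{\omega_j} \notin I_j) \le
\frac{1 - e^{-p_j\Re\psi(\xi)}}{1 - \cos(\pi/N)} \le
\frac{2\pi\Re\psi(\xi)/\beta(\xi)}{1 - \cos(\pi/N)},
\]
which tends to 0 along \eqref{eq:freq}. By the Riemann--Lebesgue lemma,
$\ip{\xi}{Y}$ modulo $2\pi$ tends in law to the uniform distribution. We can
therefore choose $\xi$, depending on $N$, such that for all $j$,
\[
p_j \le \frac1N, \qquad \P(Y \in E_N) \le \frac3N, \qquad
\P(\ip{\xi}{\omega_j} \notin I_j) \le \frac{1}{2N^2}.
\]
By Markov's inequality and a union bound, with probability at least $1 - 1/N$ we
have $\P(\ip{\xi}{\omega_j} \in I_j \,|\, Y) \ge 1/2$ for all $j$. If
$\ip{\xi}{Y}$ and $\ip{\xi}{\omega_j}$ both lie in $I_j$, then
$X_{1-p_j} \in E_N$. Choosing the arc that contains $\ip{\xi}{Y}$, we obtain
\[
\P\Big( \max_{j \le N} \, \P(X_{1-p_j} \in E_N \,|\, Y) \ge \frac12 \Big) \ge
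1 - \frac1N.
\]

Carry this out for $N = 8, 16, 32, \dots$, let $E$ be the union of the sets
$E_N$, and concatenate the rates $p_j$ into a single sequence tending to 0. Then
$\P(Y \in E) \le 3/4$. By the Borel--Cantelli lemma,
$\limsup \P(Y^* \in E \,|\, Y) \ge 1/2$ almost surely along this sequence. But
$\P(Y^* \in E \,|\, Y) \to 1_E(Y)$ in $L^1$ by Lemma \ref{lem:approx}, and this
limit is 0 with probability at least $1/4$. So $\P(Y^* \in E \,|\, Y)$ does not
converge almost surely. By Lemma \ref{lem:span}, the same is true of
$\CB_p^\infty(g_j)$ for some $j$. \qed

\subsection{Proof of Corollary \ref{cor:nonneg}}

A L\'evy process in $\R_+^n$ has nondecreasing coordinates, and hence finite
variation. If it is regular, it is thus of type I or II, and \eqref{eq:M} holds.
We have $0 \le Y^* \le Y$ coordinatewise, and $K$ is supported on $\R_+^n$. So
on the event $\{Y \in [0,N]^n\}$, neither $\CB_p^\infty(g)$ nor $a(Y) - H(Y)$
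changes if $a$ and $h$ are set to zero outside $[0,N]^n$. The proof of Theorem
\ref{thm:as}(a) in types I and II uses no relation between $a$ and $h$, so it
applies to these bounded truncations. Letting $N \to \infty$ gives the
convergence.

A L\'evy process in $\Z_+^n$ is compound Poisson. Then $\psi$ is bounded, so
\eqref{eq:S} holds. Only the values of $a$ and $h$ on $\Z_+^n$ matter, and a
bounded set contains finitely many such points. \qed

\section{Proofs for Section \ref{sec:rates}}
\label{app:rates}

\subsection{Proof of Proposition \ref{prop:holder}}

For the first claim, Theorem \ref{thm:all} lets us assume type III. Fix $\theta$
and let $G = hf_1$. Since $h$ is bounded and $s$-H\"older and $f_1$ is a
Schwartz function, $\|G(\cdot + x) - G\|_{L^2} \le C\|x\|^s$. By Plancherel's
theorem,
\begin{equation}
\label{eq:besov}
\int |e^{\ii\ip{\xi}{x}} - 1|^2 \, \|\widehat G(\xi)\|^2 \, d\xi \le
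C\|x\|^{2s}.
\end{equation}
Taking $x = e_j/R$ and summing over $j$ bounds the integral of
$\|\widehat G\|^2$ over $R \le \|\xi\| \le 2R$ by $CR^{-2s}$. Summing over
dyadic $R$ gives $(1 + \|\xi\|)^{s'} \widehat G \in L^2$ for every $s' < s$. If
$s = 1$, this holds also for $s' = 1$, by dividing \eqref{eq:besov} by $\|x\|^2$
and applying Fatou's lemma as $x \to 0$ along each axis. In either case,
\eqref{eq:tilt} gives $\ip{m_\theta}{\widehat G} \in L^2$. Lemmas \ref{lem:l2}
and \ref{lem:approx} then give statement (b) of Theorem \ref{thm:one}.

For the second claim, suppose that all such algorithms have unbiased estimators.
Repeat the argument of Appendix \ref{app:necessity} on the Banach space of
bounded $s$-H\"older functions. In this space, $y \mapsto e^{-\ii\ip{\xi}{y}}$
has norm at most $1 + 2\|\xi\|^s$. Hence
$\|\mu(\ii\xi)\| \le C(1 + \|\xi\|)^s$, and so $s \ge s_*$. \qed

\subsection{Proof of Proposition \ref{prop:uniform}}

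In type I, let $N$ be the number of jumps of $X$ in $[0,1]$, which is Poisson
with some mean $\lambda$ under $\P_\theta$. Given $N$ and the jump sizes, the
jump times are uniform. So $\P(\omega \ne 0 \,|\, N, Y) \le pN$. For any $F$,
independence of $\omega$ and $Y^*$ gives
$\E\|F(Y)\| \ge \P(\omega = 0) \, \E\|F(Y^*)\| \ge e^{-\lambda} \E\|F(Y^*)\|$.
Since $F(Y^*) = F(Y)$ unless $\omega \ne 0$,
\[
\E\|F(Y^*) - F(Y)\| \le p\lambda \, \E\|F(Y^*)\| + p \, \E[N\|F(Y)\|] \le
Cp \, (\E\|F(Y)\|^2)^{1/2}.
\]
Now write $\CB_p^\infty(g) - \UE(g) = (A_p - a) - (1-p)(H_p - H) + pH$. By
\eqref{eq:conv}, \eqref{eq:K} and the identity $HP_1 = K * (hP_1)$, the three
terms have $L^1$ norms at most
\[
\E|a(Y^*) - a(Y)|, \qquad \|K\|_\TV \, \E\|h(Y^*) - h(Y)\|, \qquad
p \, \|K\|_\TV \, \E\|h(Y)\|.
\]
This proves the stated bound.

In types II and III, take $V = \{x_0, \dots, x_J\}$ from Lemma \ref{lem:span},
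and suppose that convergence is uniform. By Lemmas \ref{lem:span} and
\ref{lem:approx}, $\E[F(Y^*) \,|\, Y] \to F(Y)$ in $L^1$ uniformly over
indicator functions $F$. Integrating over level sets extends this to all complex
Borel $F$ with $|F| \le 1$. Take $F(y) = e^{-\ii\ip{\xi}{y}}$, multiply by
$e^{\ii\ip{\xi}{Y}}$, and take expectations. This gives
$\sup_\xi |e^{-p\psi(\xi)} - 1| \to 0$ as $p \to 0$. But $Y$ has a density, so
$\Re\psi(\xi) \to \infty$ as $\|\xi\| \to \infty$ by the Riemann--Lebesgue
lemma. The supremum is therefore at least 1 for every $p$, a contradiction. \qed

\end{document}
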